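# A One-Sixth Law for Worst-Case Target Identifiability in Generic Planar Doppler-Only Distributed MIMO Radars

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the narrowband model used for block sparse recovery in distributed MIMO radars, each transmitter–receiver pair sees a target through a Doppler shift and an unknown coefficient. We ask how many moving targets this model is guaranteed to identify when no grid is imposed. We assume noiseless data, nonzero coefficients in all pairs, and unrestricted target positions. For almost every planar placement of $M$ transmitters and $N$ receivers, the answer is $MN/6+O(M+N)$. The upper bound holds for every placement with no three collinear antennas. For $K\le MN/6-O(M+N)$ targets and almost every placement, exactly $2K$ equally spaced samples per pair are needed for arbitrary coefficients, and exactly $K+1$ for almost all coefficients, at any sampling rate. For antennas drawn uniformly from a $D$-dimensional cube, the asymptotic constant is $1/(D(D+1))$.

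## I. INTRODUCTION

A distributed multiple-input multiple-output (MIMO) radar observes a scene through $MN$ channels, one for each pair formed from its $M$ transmitters and $N$ receivers. The antennas are far apart, so a target reflects differently in every channel. A fusion center must combine the channels without knowing these reflection coefficients.

Compressive sensing treats this as a block sparse recovery problem on a position–velocity grid. Abtahi, Azghani, and Marvasti [1] proposed the thresholding algorithm BIMATSR for that problem. Their convergence condition requires a block coherence $B_1$ below one, yet their simulations succeed with $B_1\approx1$.

Off the grid, a coherence of one is unavoidable. In their model the delay contributes only a phase, which the unknown coefficient absorbs. A channel therefore reveals one real number about a target with four unknown parameters. Identifiability must come from the way the channels fit together.

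This leads to our question: *how many targets can the model identify, whatever their positions and velocities?* Each target has only $M+N-1$ linearly independent Doppler shifts, which suggests an answer of order $M+N$. Comparing $MN$ channels with four parameters per target suggests $MN/4$.

In this paper, we show that both guesses are wrong. For noiseless data, moving targets visible in every channel, and generic planar antenna positions, the answer is $MN/6+O(M+N)$. The reason is that two transmitters and three receivers form six channels but impose only four conditions. We prove that, outside a few exceptional antennas, one target cannot imitate another in more than six channels. We then construct real targets that attain this number almost everywhere in the array. We also find the exact sample counts and treat random arrays in every dimension.

The upper bound uses one distant target. On a prescribed grid or bounded region, our guarantees remain valid, but we do not claim that they are sharp.

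Section II describes the model, and Section III reviews earlier results. Section IV states our results. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. RECEIVED SIGNAL MODEL

Fix a dimension $D\ge2$. The transmitters $t_1,\dots,t_M$ and receivers $r_1,\dots,r_N$ are distinct points of $\mathbb R^D$. Put

$$n=\max(M,N),\qquad \kappa=D(D+1).$$

The placement is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every placement is generic.

A *state* is a pair $x=(p,v)$, where the position $p$ is not an antenna position and the velocity $v$ is nonzero. Its radial velocity toward a point $z$ is

$$\rho_x(z)=\frac{v\cdot(z-p)}{|z-p|}.$$

Each channel is sampled $m\ge1$ times with an arbitrary spacing $\Delta$. Choose the velocity unit so that $f_c\Delta/c=1$, where $f_c$ is the carrier frequency and $c$ is the speed of light. The Doppler shift in channel $(i,l)$ and its *node* are

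$$\varphi_{il}(x)=\rho_x(t_i)+\rho_x(r_l),\qquad w_{il}(x)=e^{j2\pi\varphi_{il}(x)}. \tag{1}$$

A *scene* is a finite set $X$ of states with nonzero complex coefficients $\beta_x^{il}$. With constant phases absorbed into the coefficients, the noiseless model of [1] becomes

$$y_{il}[q]=\sum_{x\in X}\beta_x^{il}\,w_{il}(x)^q,\qquad q=0,\dots,m-1. \tag{2}$$

We use two measures of identifiability.

- $K_{\rm all}$ is the largest $K$ such that any two scenes with at most $K$ targets and equal samples have the same states.
- $K_{\rm ae}$ is the largest $K$ with the following property. For every $X$ with $|X|\le K$ and almost every choice of its coefficients, every scene with at most $K$ targets and the same samples has state set $X$.

Both are worst-case in the states. The second covers Gaussian coefficients such as those simulated in [1].

A state $x$ *masks* a different state $g$ in channel $(i,l)$ if $w_{il}(x)=w_{il}(g)$. This includes coincidences caused by aliasing. A state $g\notin X$ is a *ghost* of $X$ if, in every channel, some member of $X$ masks it. Let $\Gamma$ be the smallest size of a set that has a ghost.

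## III. EXISTING IDENTIFIABILITY RESULTS

For colocated MIMO radars, Li *et al.* [2] showed that the number of identifiable targets can be proportional to $MN$. That gain uses one reflection coefficient per target across a coherent virtual array. Model (2) has no such common coefficient.

Block coherence guarantees [1], [3] give nothing on the continuous state space. Two states with the same shift in one channel have the same column in that channel, for every measurement matrix.

Shames *et al.* [4] studied the number of Doppler measurements needed to localize one target. Karadag *et al.* [5] recently analyzed the single-target noncoherent model and showed that it cannot localize a static target. This is why we require $v\ne0$.

The closest multitarget guarantee we know is due to Shi *et al.* [6]. They showed that $2K+1$ monostatic range sensors, no three collinear, exclude false data associations for every set of $K$ planar targets. They also showed that four sensors suffice almost surely for random targets. Their worst-case bound is linear in the number of antennas. We know of no earlier sharp worst-case count for (2).

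Several ingredients below are borrowed.

- Counting the views in which one point can hide another goes back to Heppes [7].
- Matoušek, Přívětivý, and Škovroň [8] used algebraically independent directions in discrete tomography. Their projections report multiplicities, which (2) does not.
- The $2K$-sample argument is Prony's.
- Dimension counts for almost sure uniqueness appear in [9], and a $K+1$ measurement threshold for jointly sparse signals in a finite dictionary appears in [10].

## IV. THE PROPOSED IDENTIFIABILITY LAW

### A. The Number of Targets Needed to Create a Ghost

Regard the antennas as vertices and the channels as edges of a complete bipartite graph. The *rank* of a subgraph is the number of edges in a spanning forest. We write $\operatorname{trdeg}_F$ for transcendence degree over a field $F$.

**LEMMA 1** *Let the placement be generic, and let $G$ be a set of $s$ states. Let $F_G$ be the field generated by the coordinates of $G$ and of all antennas. One can discard at most $2Ds$ antennas so that the following hold in the retained channels.*

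1. *No member of $G$ masks another.*
2. *For any state $x\notin G$, let $H_x$ be the set of retained channels in which $x$ masks a member of $G$, and let $k(x)$ be its rank. Then*

$$\operatorname{trdeg}_{F_G}(x)\le 2D-k(x),\qquad |H_x|\le\frac{D+1}{2}\,k(x)\le\kappa. \tag{3}$$

**PROOF** See Appendix A.

At least $MN-2Dsn$ channels are retained. By part 1, a state masks at most one member of $G$ in each of them. Hence, for a generic placement, any set $X$ with $s$ ghosts satisfies

$$\kappa|X|\ \ge\ s\,(MN-2Dsn). \tag{4}$$

The next two lemmas show that the constant $\kappa$ is attained. Their constructions use no aliasing and work at arbitrarily small speeds.

**LEMMA 2** *If $D=2$ and no three antennas are collinear, then*

$$\Gamma\le MN/6+2M+70N.$$

*For a generic placement, $70$ can be replaced by $7$.*

**PROOF** See Appendix B.

**LEMMA 3** *Let the antennas be independent and uniform in $[0,1]^D$. For every $\epsilon>0$, the probability that $\Gamma\le(1+\epsilon)MN/\kappa$ tends to one as $\min(M,N)\to\infty$.*

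**PROOF** See Appendix C.

### B. The Number of Identifiable Targets

**THEOREM 1** *Let $K_0$ be the largest integer with $\kappa K_0<MN-4Dn$. For a generic placement and every sample spacing,*

$$\min\{\lfloor m/2\rfloor,K_0\}\le K_{\rm all}\le\min\{\lfloor m/2\rfloor,\Gamma\}, \tag{5}$$

$$\min\{m-1,K_0\}\le K_{\rm ae}\le\min\{m-1,\Gamma\}. \tag{6}$$

*The upper bounds hold for every placement. Moreover:*

1. *For generic planar placements, both $K_0$ and $\Gamma$ equal $MN/6+O(M+N)$, with an absolute implied constant.*
2. *For the random placements of Lemma 3, both $K_0/(MN)$ and $\Gamma/(MN)$ converge in probability to $1/(D(D+1))$ as $\min(M,N)\to\infty$.*

**PROOF** See Appendix D.

Thus additional samples cannot raise the leading constant. For random arrays in three dimensions, that constant is $1/12$.

### C. Recovery, Overload, and Finite Precision

With $2|X|$ samples per channel, the usual intersection rule reaches the limit.

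> **Algorithm 1: Intersection of Doppler lists**
>
> 1. **Inputs:** the samples, with $m\ge2|X|$, and a candidate set containing $X$.
> 2. In each channel, find the set $W_{il}$ of nodes by Prony's method.
> 3. **Output:** every candidate $x$ such that $w_{il}(x)\in W_{il}$ for all $(i,l)$.

**COROLLARY 1** *For a generic placement, every $X$, and almost all coefficients, the output of Algorithm 1 contains $X$. It equals $X$ if $\kappa|X|<MN-2Dn$.*

*If $\min(M,N)\to\infty$ and $|X|=o(MN\min(M,N))$, the output contains at most $(1+o(1))\kappa|X|/(MN)$ false states. In the plane this constant is sharp: for every $s$, some set of at most $s(MN/6+2M+7N)$ states has at least $s$ ghosts.*

The bound on ghosts also survives small Doppler errors. Call a state *$\eta$-regular* if $|p|\le1/\eta$, $\eta\le|v|\le1/\eta$, and $p$ is at distance at least $\eta$ from every antenna.

**COROLLARY 2** *There is a constant $C=C(D)$ with the following property. Let the antennas be independent and uniform in $[0,1]^D$, and let $0<\eta<1/C$. With probability at least $1-C\eta(M+N)^C$, the inequality*

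$$\kappa|X|\ge MN-C(M+N)$$

*holds for all $X$ and $g$ that satisfy these conditions:*

- *all states in $X\cup\{g\}$ are $\eta$-regular;*
- *$|x-g|\ge\eta$ for every $x\in X$;*
- *in each channel, some $x\in X$ has $|\varphi_{il}(x)-\varphi_{il}(g)|\le\eta^C$.*

**PROOF** For both corollaries, see Appendix E.

Taking $\eta=(M+N)^{-C-1}$ shows that inverse-polynomial precision in the unaliased shifts suffices. We do not estimate $C$.

## V. ILLUSTRATIVE EXAMPLES

The following examples are exact calculations.

*Six channels imitated by one target.* Put transmitters at $(0,1)$ and $(0,2)$, and receivers at $(1,0)$, $(2,0)$, and $(6,-8)$. A target at the origin with velocity $(4,-2)$ has radial velocity $-2$ toward both transmitters and $4$ toward all three receivers. Its six shifts all equal $2$. These are the limiting shifts of a very distant target approaching at unit speed. Appendix B shows that a small adjustment gives exact agreement at a large finite distance.

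*A small array.* For the $2\times2$ array simulated in [1], equation (1) gives $\varphi_{11}+\varphi_{22}=\varphi_{12}+\varphi_{21}$. A continuous map from an open subset of $\mathbb R^4$ to $\mathbb R^3$ cannot be injective. Hence $K_{\rm all}=0$, and the grid in those experiments is essential for uniqueness.

*A large array.* A generic planar array with $M=N=60$ identifies every scene of at most $519$ targets from $1038$ samples per channel. For almost all coefficients, $520$ samples suffice. Inequality (4) gives $\Gamma\ge560$. If the transmitters lie in one cell for every receiver triple used in Appendix B, that construction leaves no channel over and gives $\Gamma\le600$.

## VI. CONCLUSION

We determined the worst-case number of moving, fully visible targets that the noiseless Doppler-only model identifies. It is $MN/6+O(M+N)$ for generic planar arrays and asymptotically $MN/(D(D+1))$ for uniformly random arrays in dimension $D$. Up to $K_0$ targets, the exact sample counts are $2K$ for arbitrary coefficients and $K+1$ for almost all coefficients. The sharp constant for a prescribed bounded region, and the behavior at fixed Doppler resolution, remain open.

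## APPENDIX A: PROOF OF LEMMA 1

**Level sets.** Let $x=(p,v)$ and $g=(p',v')$ be different states, and let $a\in\mathbb R$. We claim that the set $\{z:\rho_x(z)-\rho_g(z)=a\}$ lies in the zero set of a nonzero polynomial over $\mathbb Q(x,g,a)$.

If $p=p'$, take

$$\big((v-v')\cdot(z-p)\big)^2-a^2|z-p|^2.$$

The first quadratic form has rank one. The second has rank zero or $D\ge2$. Their difference is therefore nonzero.

If $p\ne p'$, take

$$|z-p|^4|z-p'|^4\prod_{\pm,\pm}\big(\pm\rho_x(z)\pm\rho_g(z)-a\big).$$

The product of four factors equals $(a^2-\rho_x^2-\rho_g^2)^2-4\rho_x^2\rho_g^2$, so the expression is a polynomial over the required field. Each factor is analytic on the connected set $\mathbb R^D\setminus\{p,p'\}$. No factor vanishes identically, because $\rho_g$ is continuous at $p$ while $\rho_x$ has no limit there. This proves the claim.

Now suppose $x$ masks $g$ in a channel with endpoints $z,z'$. Put $h=\rho_x-\rho_g$. Then $h(z)+h(z')$ is an integer, so $h(z)$ is algebraic over $\mathbb Q(x,g,z')$. The claim gives

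$$\operatorname{trdeg}_{\mathbb Q(x,g,z')}(z)\le D-1. \tag{7}$$

**Discarding antennas.** Put $F=\mathbb Q(G)$. Its transcendence degree is at most $2Ds$. A maximal set of antenna coordinates that is algebraically independent over $F$ therefore omits at most $2Ds$ coordinates. Discard every antenna with an omitted coordinate. The set $V$ of retained antennas satisfies $\operatorname{trdeg}_F(V)=D|V|$.

If one member of $G$ masked another in a retained channel, (7) would contradict this equality. This proves part 1.

**Counting conditions.** Root a spanning forest of $H_x$, and list $V$ with parents before children. By (7), each of the $k(x)$ children adds at most $D-1$ to the transcendence degree over $F(x)$. Hence

$$D|V|+\operatorname{trdeg}_{F(V)}(x)=\operatorname{trdeg}_F(x,V)\le2D+D|V|-k(x).$$

Since $F(V)\subseteq F_G$, this proves the first inequality in (3). It also shows that $k(x)\le2D$.

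A connected bipartite graph of rank $k$ has $k+1$ vertices, so it has at most $\lfloor(k+1)^2/4\rfloor$ edges. For $k=2b$ this number is $b(b+1)$, and for $k=2b-1$ it is $b^2$. In both cases it is at most $(b+1)k/2$, and $b\le D$. Summing over the components of $H_x$ completes the proof. ∎

## APPENDIX B: PROOF OF LEMMA 2

**Tiles.** This first step holds in every dimension. A *tile* consists of $D$ transmitters and $D+1$ receivers, so it has $\kappa$ channels. Number its antennas locally. Let $\Psi(x)\in\mathbb R^{2D}$ have the components

$$\rho_x(t_1)-\rho_x(t_i)\ \ (2\le i\le D),\qquad \rho_x(r_1)-\rho_x(r_l)\ \ (2\le l\le D+1),\qquad \rho_x(t_1)+\rho_x(r_1).$$

By (1), $\Psi(x)$ determines all $\kappa$ shifts of the tile. Call the tile *good* if $\Psi(x)=(0,\dots,0,2)$ has a solution at which the Jacobian is invertible.

Suppose we have channel-disjoint good tiles whose chosen solutions are positioned away from all antennas. If they leave $J$ channels uncovered, then

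$$\Gamma\le MN/\kappa+J. \tag{8}$$

To see this, fix a unit vector $e$ and put $g_R=(-Re,e)$. As $R\to\infty$, we have $\rho_{g_R}\to1$ at every antenna. Thus $\Psi(g_R)\to(0,\dots,0,2)$ for every tile.

For all sufficiently large $R$, the inverse function theorem gives each tile a state $x$ near its chosen solution with $\Psi(x)=\Psi(g_R)$. These states stay bounded, so they differ from $g_R$. Each masks $g_R$ throughout its tile.

For an uncovered channel, choose a new position off the line through its antennas. Then solve the single linear equation $\varphi_{il}(p,v)=\varphi_{il}(g_R)\ne0$ for $v$. This masks $g_R$ in that channel and proves (8).

All these equalities hold between unaliased shifts. They persist when all velocities are multiplied by a common nonzero factor.

**Pairing the transmitters.** Now let $D=2$. Divide the receivers into triples, leaving at most two over. Fix a triple. Its three side lines divide the plane into seven open convex cells, and every transmitter lies in one of them.

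Call two transmitters in the same cell *admissible* if their line $\ell$ satisfies both conditions below:

- $\ell$ is parallel to no side of the receiver triangle;
- reflection in $\ell$ sends no vertex onto the opposite side line.

Fix a transmitter $t$. The first condition excludes three lines through $t$.

The reflection of a vertex in a line through $t$ lies on a fixed circle centered at $t$. This circle meets the opposite side line in at most two points. Each such point determines $\ell$ as a perpendicular bisector. The second condition therefore excludes at most six lines through $t$.

Each excluded line contains at most one other transmitter. A maximal matching of admissible pairs thus leaves at most ten transmitters per cell, and at most seventy in all.

The exclusions are nontrivial polynomial conditions over $\mathbb Q$. They never occur in a generic placement, where at most seven transmitters remain.

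Perform this matching separately for each triple. The resulting tiles leave $J\le2M+70N$ channels, or $J\le2M+7N$ in the generic case. It remains to show that these tiles are good.

**An explicit solution.** Let $t_1,t_2$ be admissible. Their line $\ell$ contains no receiver, so two receivers, say $r_1,r_2$, lie on the same side of it. Let $p$ be the intersection of $\ell$ with the line $r_1r_2$.

The point $p$ lies outside the segment $r_1r_2$. It also lies outside the segment $t_1t_2$, since that segment is contained in an open cell. No other antenna lies on $\ell$, so $p$ is not an antenna position.

Seen from $p$, both transmitters have one unit direction $a$. The receivers $r_1,r_2$ have one unit direction $b$, and $r_3$ has unit direction $d$. No two of $a,b,d$ are parallel.

Put $v=\lambda(b+d)$. Since $v\cdot b=v\cdot d$, the first three components of $\Psi(p,v)$ vanish. The last is $\lambda(b+d)\cdot(a+b)$.

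The only planar unit vectors $u$ with $(b+d)\cdot u=(b+d)\cdot b$ are $b$ and $d$. The vector $-a$ is neither. Hence $(b+d)\cdot(a+b)\ne0$, and we can choose $\lambda$ so that the last component is $2$.

**The Jacobian.** With $u=(z-p)/|z-p|$,

$$\nabla_v\rho_x(z)=u,\qquad \nabla_p\rho_x(z)=-\frac{v-(v\cdot u)u}{|z-p|}.$$

The first two components of $\Psi$ have zero velocity gradient. Their position gradients are

$$\big(v-(v\cdot a)a\big)\Big(\frac1{|t_2-p|}-\frac1{|t_1-p|}\Big),\qquad \big(v-(v\cdot b)b\big)\Big(\frac1{|r_2-p|}-\frac1{|r_1-p|}\Big).$$

Both scalar factors are nonzero, and $v$ is not parallel to $b$. If $v$ were parallel to $a$, reflection in $\ell$ would send $r_3$ onto the line $r_1r_2$, contrary to admissibility. The two gradients are therefore nonzero and perpendicular to $a$ and $b$, respectively. Hence they are independent.

The last two components have velocity gradients $b-d$ and $a+b$. The first is nonzero and perpendicular to $v$, while the second is not perpendicular to $v$. These are also independent.

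The Jacobian is thus block triangular with invertible diagonal blocks. The tile is good, and (8) proves the lemma. ∎

## APPENDIX C: PROOF OF LEMMA 3

We show that most tiles formed from two small antenna clusters are good.

**Step 1: A cone through the receivers.** Fix a unit vector $e$. We claim that for almost every $\sigma_0,\dots,\sigma_D\in\mathbb R^D$, the system

$$\frac{e\cdot(\sigma_k-\xi)}{|\sigma_k-\xi|}=\mu,\qquad k=0,\dots,D, \tag{9}$$

has a solution with $|\mu|<1$ and an invertible Jacobian in $(\xi,\mu)$.

Write $\sigma_k=(y_k,h_k)$, where $h_k$ is the coordinate along $e$. We may assume that the $\sigma_k$ are affinely independent and that the $y_k$ do not lie on a sphere in $\mathbb R^{D-1}$. For $\alpha\ge0$, there are unique coefficients, affine in $\alpha$, such that

$$|y_k|^2-\alpha h_k^2=a_\alpha\cdot y_k+b_\alpha h_k+c_\alpha\qquad\text{for all }k.$$

The assumption on the $y_k$ gives $b_0\ne0$. For $\alpha>0$, completing squares yields

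$$\alpha(h_k-h_*)^2=|y_k-y_*|^2+\gamma, \tag{10}$$

where

$$y_*=\frac{a_\alpha}2,\qquad h_*=-\frac{b_\alpha}{2\alpha},\qquad \gamma=\frac{b_\alpha^2}{4\alpha}-\frac{|a_\alpha|^2}{4}-c_\alpha.$$

For small $\alpha$, we have $\gamma>0$, and all the numbers $h_k-h_*$ have one sign. By (10), they keep that sign as long as $\gamma>0$. The function $y\mapsto\sqrt{|y-y_*|^2+\gamma}$ is 1-Lipschitz, so throughout this interval

$$\sqrt\alpha\,|h_k-h_{k'}|\le|y_k-y_{k'}|\qquad\text{for all }k,k'.$$

This fails for large $\alpha$, because the $h_k$ are not all equal. Hence there is a first $\alpha>0$ with $\gamma=0$.

At that value, $\xi=(y_*,h_*)$ solves (9) with $\mu=\pm(1+\alpha)^{-1/2}$, provided $\xi$ is none of the $\sigma_k$. If $\xi=\sigma_k$, two other points make the same angle with $e$ as seen from $\sigma_k$. This happens only on a null set.

At any solution with $|\mu|<1$, the $k$th equation has a nonzero gradient in $\sigma_k$ and involves no other $\sigma_{k'}$. The parametric transversality theorem [11] says that if zero is a regular value of a smooth family of maps, then it is a regular value of almost every member. This proves the claim.

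**Step 2: Adding the transmitters.** Fix $t\ne r$ and put $e=(t-r)/|t-r|$. Take $\sigma_0,\dots,\sigma_D$ as in Step 1. Take $\tau_1,\dots,\tau_D$ whose projections $\tau_i^\perp$ onto $e^\perp$ are affinely independent. We claim that the tile

$$\{t'+\delta\tau_i\},\qquad\{r'+\delta\sigma_k\} \tag{11}$$

is good whenever $(t',r')$ is close enough to $(t,r)$ and $\delta>0$ is small enough.

For $\omega\in e^\perp$, put

$$p=r'+\delta\xi,\qquad b=t'-r'+\delta(\omega-\xi),\qquad u=b/|b|,\qquad v=\lambda u.$$

The receiver conditions are (9) with $u$ in place of $e$. Let $\theta_i$ be the angle between $u$ and the direction from $p$ to the $i$th transmitter. It is acute for small $\delta$. With $d_i=\tau_i-\omega$,

$$T_i:=\delta^{-2}\tan^2\theta_i=\frac{|d_i-(u\cdot d_i)u|^2}{(|b|+\delta\,u\cdot d_i)^2}.$$

The right side is smooth at $\delta=0$. The transmitter conditions are $T_1=\dots=T_D$.

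At $(t',r',\delta)=(t,r,0)$, the two groups of conditions decouple. The receiver conditions become (9). The transmitter conditions say that the numbers $|\tau_i^\perp-\omega|^2$ are equal, which is an invertible linear system for $\omega$. The implicit function theorem therefore gives a nonsingular solution $(\xi,\mu,\omega)$ for all nearby parameters.

For $\delta>0$, the function $\cos\theta_i=(1+\delta^2T_i)^{-1/2}$ has a nonzero derivative in $T_i$. The solution is thus also nonsingular for the equations of equal radial velocities.

Finally, $\cos\theta_1+\mu>0$ for small $\delta$. Choose $\lambda=2/(\cos\theta_1+\mu)$. Then $\Psi=(0,\dots,0,2)$, and only its last component has a nonzero derivative in $\lambda$. Its Jacobian in the $2D$ variables $(\xi,\omega,\lambda)$ is invertible. By the chain rule, so is its Jacobian in $(p,v)$.

**Step 3: Packing.** Divide $[0,1]^D$ into cubes of side $\delta$, where $1/\delta$ is an integer. Choose two cubes independently and uniformly. Draw $D$ transmitters uniformly from the first and $D+1$ receivers uniformly from the second. Let $P_\delta$ be the probability that this tile is not good.

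The tile has the form (11), with $t,r,\tau_i,\sigma_k$ independent and uniform in the unit cube, $t'=\delta\lfloor t/\delta\rfloor$, and $r'=\delta\lfloor r/\delta\rfloor$. Step 2 and dominated convergence give $P_\delta\to0$ as $\delta\to0$.

Within each cube, group the actual transmitters into sets of $D$ and the receivers into sets of $D+1$, in order of index. At most $D\delta^{-D}$ antennas of each type remain. Pair every transmitter group with every receiver group.

Given their cubes, the antennas are independent and uniform in them. Each ordered pair of cubes yields at most $MN\delta^{2D}/\kappa$ tiles in expectation. The number $J$ of channels outside good tiles therefore satisfies

$$\mathbb EJ\le P_\delta MN+D\delta^{-D}(M+N).$$

The nonsingular solutions for a tile are isolated, hence countable. Almost surely, none is positioned at another antenna, so (8) applies. Choose $\delta$ small, let $\min(M,N)\to\infty$, and apply Markov's inequality. ∎

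## APPENDIX D: PROOF OF THEOREM 1

We repeatedly use the Vandermonde property: the vectors $(1,w,\dots,w^{m-1})$ for at most $m$ distinct nodes are linearly independent.

**Upper bounds.** Suppose $g$ is a ghost of $X$, and take a scene on $X\cup\{g\}$. In each channel, remove the coefficient of $g$ and add it to that of a masking target. The samples do not change. For almost all original coefficients, the new coefficients are nonzero. Hence $K_{\rm all},K_{\rm ae}\le\Gamma$.

Next, choose a state whose shifts are all nonzero. Small distinct multiples of its velocity give arbitrarily many states with distinct nodes in every channel.

For $m+1$ such states, each channel has a linear dependence with all coefficients nonzero. Splitting the states into two nearly equal sets gives two scenes with equal samples. Thus $K_{\rm all}\le\lfloor m/2\rfloor$.

Two disjoint sets of $m$ such states each give a basis of $\mathbb C^m$ in every channel. Almost every scene on the first set has the same samples as a scene on the second. Thus $K_{\rm ae}\le m-1$.

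**Lower bound in (5).** Let $K\le K_0$ and $m\ge2K$. Suppose scenes on $X\ne X'$, each with at most $K$ targets, have equal samples.

Subtract the two expansions. By the Vandermonde property, the total coefficient of each node is zero. Every state in the symmetric difference $X\triangle X'$ is therefore masked in every channel by another state of $X\cup X'$.

If $|X\triangle X'|=1$, then $|X\cup X'|\le K$. Inequality (4) gives $\kappa K\ge MN-2Dn$, a contradiction.

Otherwise, apply Lemma 1 to a set $G$ of two states in $X\triangle X'$. They do not mask each other in retained channels. Each other state of $X\cup X'$ accounts for at most $\kappa$ pairs consisting of a member of $G$ and a retained channel. Hence

$$2K\kappa\ge2(MN-4Dn),$$

which is again a contradiction.

**Lower bound in (6).** Let $K\le K_0$ and $m\ge K+1$. Fix $X$ with $|X|\le K$. Suppose a scene on $X'\ne X$, with $|X'|\le K$, has the same samples.

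If $X\subset X'$, each channel involves at most $K$ nodes. Any $g\in X'\setminus X$ is then a ghost of $X'\setminus\{g\}$, contrary to (4). We may therefore choose $g\in X\setminus X'$.

Apply Lemma 1 with $G=\{g\}$. Let $U$ be the set of retained channels in which no member of $X'$ masks $g$. Put $d=\operatorname{trdeg}_{F_G}(X')$. More than $\kappa K$ channels are retained, so (3) gives

$$|U|>\kappa K-\frac{D+1}2\sum_{x'\in X'}k(x')\ \ge\ \frac{D+1}2\sum_{x'\in X'}\big(2D-k(x')\big)\ \ge\ d. \tag{12}$$

For each channel of $U$, form the polynomial

$$P_{il}(w)=\prod_{x'\in X'}\big(w-w_{il}(x')\big).$$

Its degree is at most $m-1$, and its coefficient vector annihilates the samples of any scene on $X'$. Hence

$$\sum_{x\in X}\beta_x^{il}P_{il}\big(w_{il}(x)\big)=0,\qquad P_{il}\big(w_{il}(g)\big)\ne0. \tag{13}$$

These equations express $|U|$ of the complex coefficients as smooth functions of $X'$ and the remaining coefficients.

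List the states of $X'$ in any order. The resulting point lies in a real algebraic set of dimension at most $d$ defined over the countable field $F_G$. There are countably many such sets. Each is a finite union of smooth manifolds of dimension at most $d$ [12].

Fix $g$, $|X'|$, $U$, and one such manifold. By (12) and (13), the corresponding coefficient arrays lie in a smooth image of a manifold of real dimension at most

$$d+2|X|MN-2|U|<2|X|MN.$$

This image has measure zero. A countable union over the choices proves (6).

Assertions 1 and 2 follow from the definition of $K_0$, inequality (4) with $s=1$, and Lemmas 2 and 3. ∎

## APPENDIX E: PROOFS OF THE COROLLARIES

**Corollary 1.** For almost all coefficients, no node cancels in any channel. The output is then $X$ together with its ghosts among the candidates. Inequality (4) with $s=1$ gives exact recovery.

For the overload bound, fix $\epsilon>0$ and put

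$$s=\lfloor(1+\epsilon)\kappa|X|/(MN)\rfloor+1.$$

Then $s=o(\min(M,N))$. If $X$ had $s$ ghosts, (4) would give $\kappa|X|\ge(1-o(1))sMN$. This is false for large arrays.

For sharpness, run the construction of Appendix B with $s$ different large values of $R$, and take the union of the masking sets. The tile targets stay bounded, and the other positions can be chosen to avoid all $s$ ghosts. ∎

**Corollary 2.** A *pattern* consists of $2D+1$ vertex-disjoint bipartite forests, each with $2D+1$ edges and no isolated vertices. There are finitely many patterns, and each has at most $2(2D+1)^2$ vertices.

For a pattern, let $B(\eta,\epsilon)$ be the set of placements of its vertices in the unit cube for which states $g,x_0,\dots,x_{2D}$ exist with these properties:

- all are $\eta$-regular with respect to the antennas of the pattern;
- $|x_b-g|\ge\eta$ for every $b$;
- the shifts of $x_b$ and $g$ differ by at most $\epsilon$ on every edge of forest $b$.

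These sets are compact. By the Tarski–Seidenberg projection theorem [12], they form a semialgebraic family.

The set $B(\eta,0)$ contains no generic placement. Indeed, Lemma 1 discards at most $2D$ antennas, so one whole forest would be retained. Its rank $2D+1$ would contradict (3).

By compactness, $B(\eta,\epsilon)$ decreases to $B(\eta,0)$ as $\epsilon\downarrow0$. For small $\epsilon$, it therefore contains no closed ball of radius $\eta$. Otherwise a limit of such balls would lie in $B(\eta,0)$, although generic placements are dense.

The supremum of these $\epsilon\le1$ is a positive semialgebraic function of $\eta$. Such a function exceeds a fixed power $\eta^C$ near zero [12]. Thus every point of $B(\eta,\eta^C)$ is within distance $\eta$ of the boundary of that set.

This boundary lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $D$. Within a unit cube, the $\eta$-neighborhood of such a zero set has volume $O(\eta)$, with a constant depending only on the degree and dimension [13]. After enlarging $C$, a union bound shows that, with the stated probability, no choice of antennas realizes any pattern.

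On this event, take $X$ and $g$ as in the corollary. For each $x\in X$, form the graph of channels where its shift is within $\eta^C$ of that of $g$. Choose a maximal family of vertex-disjoint forests with $2D+1$ edges, each contained in one of these graphs. The family has at most $2D$ members.

Discard the endpoints of their edges, at most $4D(2D+1)$ antennas. Every remaining graph has rank at most $2D$, and hence at most $\kappa$ edges. These graphs cover all retained channels, so $\kappa|X|\ge MN-4D(2D+1)n$. ∎
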